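# Memoryless Collusion under One-Sided Feedback: Quick to Break, Sure to Return

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bertrand-style games, memoryless Q-learners with vanishing exploration end up at the Nash equilibrium whether they update only the price they charge or all prices. This paper shows that the conclusion fails in between. Let each learner also update the prices below her own, so that she never overlooks a profitable undercut. In a Prisoner's Dilemma with $2P\le T+S<R+P$, patient learners with a small learning rate then collude in the long run from every initial state. We give an explicit lower bound on their profit, which can be arbitrarily close to the cooperative profit. If $T+S>R+P$, they compete. In two-bid auctions, the dividing line lies exactly halfway between the first- and second-price formats. With any number of prices, a single one-way feedback link from a higher to a lower price can make collusion immune to isolated explorations.

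## 1 Introduction

Pricing algorithms without memory often sustain high prices in simulations. Xu and Zhao (2026) show that, in a class of Bertrand-style games, this is temporary. Under *asynchronous* updating, which revises only the value of the price charged, the Nash state is the unique stochastically stable state. Under *synchronous* updating, which revises the value of every price using counterfactual profits, the Nash state is reached even without exploration. Together, these results suggest that counterfactual information affects how fast collusion ends, but not whether it ends.

This paper asks whether that is true of partial information. We focus on *downward* updating, under which a firm revises the values of its own price and of all lower prices. If demand is known and the winning price is published, the firm can always compute these counterfactuals, whereas a winner cannot tell what a higher price would have earned. The rule also looks favorable to competition, since it reveals every profitable undercut at once.

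We obtain two main results. First, downward updating can make collusion permanent. In the Prisoner's Dilemma with $T+S\ge 2P$, patient and slow learners collude in the long run if the game is strictly supermodular, and compete if it is strictly submodular (Theorem 1). For example, at $(T,R,P,S)=(1.05,1,0.1,0)$ each firm earns more than $0.86$ per period. With no counterfactuals, all counterfactuals, or only upward counterfactuals, it earns $0.1$.

Second, take any number of prices and any feedback rule under which some price reveals a lower one but not conversely. Then there is a Bertrand-style game in which collusion survives all isolated explorations (Theorem 2 and Corollary 2). Adding one link to asynchronous updating, or removing one from synchronous updating, is enough.

The mechanism has two parts. Under downward updating, both firms discover the undercut at about the same time, so they abandon the high price before either has lost much at it. The value of the high price is then frozen during the price war, and both firms return to it. The main difficulty is to show that the firms fall back into step after exploration separates them.

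**Related literature.** Nash selection under asynchronous updating and uniform exploration is due to Waltman and Kaymak (2007), Dolgopolov (2024) and Xu and Zhao (2026). Collusion is known to survive vanishing exploration if exploration is logit (Dolgopolov 2024) or if the learners remember the last period (Liu, Xu and Zhao 2026). We keep uniform exploration and no memory.

In the simulations of Asker, Fershtman and Pakes (2024) and Banchio and Skrzypacz (2022), counterfactual information promotes competition. One-sided feedback of our kind is studied for a single bidder by Han, Zhou and Weissman (2025).

The idea that a stale estimate draws two learners back to cooperation is due to Banchio and Mantegazza (2023), who trace it to unequal learning rates across actions. They study a fluid limit at a fixed exploration rate. Xu and Zhao show that, in the discrete asynchronous process, rare unilateral explorations eventually destroy such cycles. Our contribution is to show that under downward updating they do not, and that the cycles prevail over the Nash state. The final comparison follows the radius–coradius method of Ellison (2000).

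## 2 Model

Two players have actions $\{1,\dots,K\}$ and a symmetric payoff function $u$. We use the class of games of Xu and Zhao (2026).

**Assumption 1 (Bertrand-style games).**

1. $\underline u<u(1,1)<\dots<u(K,K)$.
2. $u(k,k')=\underline u$ whenever $k>k'$.
3. Each $k>1$ has some $k'<k$ with $u(k',k)>u(k,k)$.
4. $u(k,k')$ is nondecreasing in $k'$.

**Example 1 (Prisoner's Dilemma).** For $K=2$, write $L=1$, $H=2$ and
$$T=u(L,H)>R=u(H,H)>P=u(L,L)>S=u(H,L).$$
The game is strictly supermodular if $T+S<R+P$, and strictly submodular if $T+S>R+P$.

**Example 2 (Bertrand competition).** The cheaper firm earns the market profit $\pi_k$ at its price $k$, the other firm earns zero, and ties are split. Here $0<\pi_{k-1}<\pi_k<2\pi_{k-1}$.

**Updating rule.** A ***feedback structure*** assigns to each action $k$ a set $N(k)\ni k$. When player $i$ plays $k$ against $o$, she sets
$$Q_i^j\leftarrow(1-\alpha)Q_i^j+\alpha\Big[u(j,o)+\delta\max_{j'}Q_i^{j'}\Big]\qquad\text{for all }j\in N(k),\tag{1}$$
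and leaves her other Q-values unchanged. The parameters $\alpha\in(0,1)$ and $\delta\in[0,1)$ are common to both players. We write $\beta=\alpha(1-\delta)$.

Updating is ***asynchronous*** if $N(k)=\{k\}$, ***synchronous*** if $N(k)=\{1,\dots,K\}$, ***upward*** if $N(k)=\{k,\dots,K\}$, and ***downward*** if $N(k)=\{1,\dots,k\}$.

**Decision rule.** In each period, each player independently explores with probability $\varepsilon$ by drawing a uniform action. Otherwise she plays a ***greedy*** action, one with maximal Q-value, breaking ties uniformly. A non-greedy choice is a ***mutation***.

**Long-run behavior.** Xu and Zhao round Q-values to a fine grid. We keep them real and use time averages. For $K=2$, the state space is the invariant box
$$\mathcal S=\{P\le(1-\delta)Q_i^L\le T,\ \ S\le(1-\delta)Q_i^H\le T,\ \ i=1,2\},$$
which contains the usual optimistic initialization. The ***long-run share*** of a set $\mathcal B$ and the ***long-run profit*** are
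$$\mu_\varepsilon(\mathcal B)=\sup_{s_0}\limsup_{n}\frac1n\sum_{t<n}\Pr(s_t\in\mathcal B),\qquad \Pi_\varepsilon=\inf_{s_0,i}\liminf_n\frac1n\sum_{t<n}\mathbb E\,u_{i,t}.$$
Every stationary distribution gives $\mathcal B$ mass at most $\mu_\varepsilon(\mathcal B)$.

The ***Nash state*** $s^{NE}$ has $Q_i^L=P/(1-\delta)$ and $Q_i^H=S+\delta P/(1-\delta)$. It lies in the ***Nash region*** $\mathcal N=\{Q_1^H,Q_2^H<P/(1-\delta)\}$, where only $L$ is greedy.

## 3 Learning Dynamics under One-Sided Feedback

We first consider greedy play and then add exploration. All proofs are in the Appendix.

### 3.1 Unperturbed Dynamics

**Proposition 1.** *Under downward updating, no profile other than $(1,1)$ can be played greedily forever.*

Downward updating therefore removes every collusive absorbing state. It does not remove cycles. In the Prisoner's Dilemma, take two players with identical Q-values and tie-breaking, and with $Q^H=R/(1-\delta)$. At $(H,H)$, the value $Q^L$ rises above $Q^H$. At $(L,L)$, it falls back while $Q^H$ stays put. This cycle relies on exact symmetry, which one mutation destroys.

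### 3.2 Perturbed Dynamics

Information about higher prices alone does no harm.

**Proposition 2.** *In any Prisoner's Dilemma under upward updating, $(L,L)$ is played with long-run frequency $1-O(\varepsilon)$.*

Information about lower prices alone can reverse the outcome.

**Theorem 1.** *Consider a Prisoner's Dilemma under downward updating.*

*(i) Suppose $2P\le T+S<R+P$. There are $\rho>0$, $\alpha_0>0$ and $\delta_0<1$, depending only on the payoffs, such that for all $\alpha\le\alpha_0$ and $\delta\ge\delta_0$ we have $\mu_\varepsilon(\mathcal N)=O(\varepsilon)$ and*
$$\liminf_{\varepsilon\to0}\Pi_\varepsilon\ \ge\ P+\frac{(T+S-2P)^2}{T-P}+\rho .$$

*(ii) Suppose $T+S>R+P$. For every $\delta$ and all sufficiently small $\alpha$, we have $\mu_\varepsilon(\mathcal S\setminus\mathcal N)=O(\varepsilon)$.*

As in Xu and Zhao's theorem, $\alpha$ and $\delta$ are fixed while $\varepsilon\to0$. The bound in (i) approaches $R$ as $T-R$ and $P-S$ become small. We do not compute $\alpha_0$ or $\delta_0$, and we leave open the cases $T+S=R+P$ and $T+S<2P$.

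**Proof Sketch.** For (i), we construct a collusive region that withstands $\kappa/\beta$ mutations in close succession, for some $\kappa>0$. From a state in which either player values $H$ too little, a much smaller number of mutations leads down to the Nash state, and from there up into the collusive region. For (ii), the same descent is cheap from essentially every state, while leaving the Nash state takes order $1/\alpha$ mutations.

## 4 The Synchronization Mechanism

### 4.1 Construction of the Gap Dynamics

An affine change of payoffs does not affect play, so we set $S=0$ and $R=1$. Define
$$\tau=T-1,\qquad c^*=T-P,\qquad h=T-2P.$$
Case (i) of Theorem 1 is $h\ge0$ and $c^*<1$, which implies $\tau<P$. Case (ii) is $c^*>1$. For each player let
$$c=(1-\delta)Q^H,\quad w=(1-\delta)Q^L,\quad v=\max\{c,w\},\quad z=(Q^L-Q^H)/\alpha .$$
Then $w=c+\beta z$, and the sign of the ***gap*** $z$ determines the greedy action. Write $z^\pm=\max\{\pm z,0\}$. Against the rival's action $o$, downward updating reads
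$$w'=w+\beta[u(L,o)-v+\alpha z^-]\quad\text{always},\tag{2}$$
$$c'=c+\beta[u(H,o)-v+\alpha z^+],\qquad z'=(1-\alpha)z+u(L,o)-u(H,o)\quad\text{after }H,\tag{3}$$
$$c'=c,\qquad z'=z+u(L,o)-v+\alpha z^-\quad\text{after }L.\tag{4}$$

Call $(H,L)$ and $(L,H)$ ***mismatches***. Let $g$ equal $\tau$ at $(H,H)$, $P$ at a mismatch, and $-h$ at $(L,L)$. Under greedy play,
$$z_i'=z_i+g-(w_i-c^*)\mathbf 1\{i\text{ plays }L\}-\alpha z_i\mathbf 1\{i\text{ plays }H\}.\tag{5}$$

Now fix both $w_i$ at a level $\bar c=c^*+e$ and drop the last term. A ***$\bar c$-path*** is a sequence with
$$z_i'=z_i+g-e\,\mathbf 1\{i\text{ plays }L\},$$
in which $i$ plays $H$ if $z_i<0$, plays $L$ if $z_i>0$, and may play either if $z_i=0$. Let $B=3T+2$.

**Lemma 1.** *In case (i), there are $\bar c\in(c^*,1)$ and an integer $\ell$ with the following property. If a $\bar c$-path of $\ell$ periods starts with $|z_1|,|z_2|\le B$ and has $p$ periods of $(H,H)$ and $m$ mismatches, then*
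$$2p(1-\bar c)-m\bar c\ge2 .$$

### 4.2 Interpretation of the Threshold

The left side in Lemma 1, multiplied by $\beta$, approximates the change in $c_1+c_2$. So the value of the high price is pushed back up whenever it falls to $\bar c$.

At a mismatch, the loser's gap rises by $P$ and the winner's by $P-e$. If $e>0$, the loser catches up, and the firms return to moving together. If $e<0$, the winner pulls further ahead. Greedy play cannot sustain a value of $H$ above $1$, so a synchronizing level is available only if $c^*<1$. This condition is supermodularity.

Downward feedback is what lets the two gaps rise together at $(H,H)$. Under asynchronous updating, a firm learns about the undercut by trying it alone, so every price war begins with a winner and a loser.

## 5 Application

### 5.1 Auctions

Two bidders with a common value choose between two bids below that value, and ties are split. The winner pays $\lambda$ times her own bid plus $1-\lambda$ times her rival's. The higher bid is action $L$, and we assume $T>R$. Then $S=0$ and $T=2\lambda P+2(1-\lambda)R$. Hence $T\ge2P$ always, and $T<R+P$ exactly when $\lambda>1/2$.

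**Corollary 1.** *In two-bid auctions under downward updating, Theorem 1(i) applies if $\lambda\in(1/2,1]$, and Theorem 1(ii) applies if $\lambda\in[0,1/2)$.*

The case $\lambda=1$ covers every two-price Bertrand duopoly of Example 2.

### 5.2 Many Prices and General Feedback

Following Xu and Zhao, the ***normalized convergence time*** is $\varepsilon$ times the expected number of periods until all non-Nash Q-values are below $u(1,1)/(1-\delta)$. Their chains of single mutations keep it bounded as $\varepsilon\to0$.

**Theorem 2.** *Let $K\ge3$, and let $L<H$ be actions with $L\in N(H)$ and $H\notin N(L)$. Suppose their subgame has $T>R$ and $2P\le T+S<R+P$. Let $\bar u$ be the highest payoff of any other action against $L$ or $H$, and suppose*
$$(1-\delta)\bar u+\delta R\le T+S-P.$$
*Start from $Q_i^L=Q_i^H=R/(1-\delta)$, with all other Q-values at most $\bar u+\delta R/(1-\delta)$. For every sufficiently small $\alpha$, the normalized convergence time is at least of order $1/\varepsilon$.*

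**Corollary 2.** *The hypotheses of Theorem 2 hold:*

*(i) in every Bertrand duopoly of Example 2 with $K\ge3$ under downward updating, if $\delta\le\pi_1/\pi_2$;*

*(ii) in some Bertrand-style game, for every $K\ge3$, every $\delta$, and every feedback structure having a pair $L<H$ with $L\in N(H)$ and $H\notin N(L)$.*

These statements concern convergence time. We do not determine the long-run distribution for $K\ge3$.

## Appendix: Proofs

We use the normalization of Section 4. The letter $C$ denotes constants that depend only on the payoffs. A *path* is a finite sequence of profiles played from a given state. Its length is *bounded* if the bound is independent of $\varepsilon$ and of the state, though it may depend on $\alpha$ and $\delta$. A path of bounded length with at most $k$ mutations has probability at least a constant times $\varepsilon^k$.

### A.1 Proofs of Propositions 1 and 2

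*Proposition 1.* Suppose $(k,k')$ is played forever, with $k\ge k'$ and $k>1$. By Assumption 1, some $j<k$ has $u(j,k')>u(k,k')$. The player using $k$ updates both actions in every period, so $Q^j-Q^k\to u(j,k')-u(k,k')>0$. Then $k$ is eventually not greedy. ∎

*Proposition 2.* Playing $L$ updates both Q-values, and so turns $z\ge0$ into $z>0$. Playing $H$ against $L$ preserves $z>0$. Hence the set $\{z_1,z_2>0\}$ is left with probability $O(\varepsilon^2)$ per period. It suffices to show that it is reached from any state in expected time $O(1/\varepsilon)$.

Fix large integers $n$ and $W$. With probability bounded away from zero, the next $\lceil1/\varepsilon\rceil$ periods contain exactly $n$ explorations, all by player 2, all selecting $L$, and at least $W$ periods away from each other and from both ends.

On this event, as long as neither gap is positive, all periods without exploration are $(H,H)$. Then $Q_2^H$ is close to $1/(1-\delta)$ before each exploration, and the explorations move $Q_2^L$ toward approximately $1/(1-\delta)+\tau$. So some gap is positive by the last exploration, and it stays positive. The other player's $Q^H$ then shrinks by the factor $1-\beta$ whenever she plays $H$. Her gap is therefore positive by the end. ∎

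### A.2 Proof of Lemma 1

Fix $0<\sigma<(1-c^*)/2$. We find $e\in(0,(1-c^*)/2]$ such that
$$m\le\sigma(p+m)+C\tag{6}$$
on all $\bar c$-paths starting with $|z_i|\le B$, whatever their length. This gives
$$2p(1-\bar c)-m\bar c\ge(1-c^*)p-m\ge(1-c^*-2\sigma)(p+m)-2C.$$
The smaller gap never exceeds $B$, and it falls by $h+e$ at $(L,L)$. So $p+m\to\infty$ uniformly with the length, and the lemma follows. Note that $e<P$.

*Case 1: $h>0$.* The distance $d=|z_1-z_2|$ changes only at mismatches, where it becomes $|d-e|$. After at most $2B/e$ mismatches, $d\le e$ forever. From then on, each mismatch has $|z_1|+|z_2|\le e$. It leaves both gaps at least $P-e>0$, so it is followed by $(L,L)$.

Suppose two successive such mismatches are separated by $a$ periods of $(H,H)$ and $b\ge1$ periods of $(L,L)$. Comparing $z_1+z_2$ at the two dates gives
$$|2(P+a\tau-bh)-e(1+2b)|\le2e,$$
and hence
$$0<P+a\tau-bh\le e(b+3/2).$$
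Only finitely many pairs $(a,b)$ with $a\le1/\sigma$ satisfy the first inequality. For small $e$, none of them satisfies the second. Thus $a>1/\sigma$, which proves (6).

*Case 2: $h=0$.* Let $\xi=\sigma\tau/(18P)$. By Dirichlet's simultaneous approximation theorem, there are arbitrarily large integers $q$ such that $q\tau$ and $qP$ are both less than $\xi$ from an integer. Set $1/e=q+2\xi/\tau$. Since $P>\tau$, the fractional parts of $\tau/e$ and $P/e$ both lie in $(0,\sigma/6)$.

Let $x_i=z_i/e$. Let $\varphi$ be the cumulative sum of the fractional parts of $g/e$, and let $L_i$ count player $i$'s plays of $L$. Then
$$k:=\lfloor x_2\rfloor-\lfloor x_1\rfloor=\lfloor x_2(0)+\varphi\rfloor-\lfloor x_1(0)+\varphi\rfloor+L_1-L_2 .$$
Put $J=\sigma(p+m)/6+1$. Each floor on the right increases by at most $J$ in total.

Call a mismatch *exceptional* if the player $i$ using $H$ has $x_i=0$. This requires $x_i(0)+\varphi\in\mathbb Z$. Since $\varphi$ strictly increases at every mismatch, at most $2J$ mismatches are exceptional. At any other mismatch, say $x_1<0\le x_2$, we have $k\ge1$, and the change in $L_1-L_2$ lowers $|k|$ by one. At an exceptional mismatch it raises $|k|$ by at most one. Hence $m\le|k(0)|+6J$, which proves (6). ∎

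### A.3 The Collusive Region

Assume case (i), and take $\bar c=c^*+e$ and $\ell$ from Lemma 1. Write $\underline z=\min\{z_1,z_2\}$, $\bar w=(w_1+w_2)/2$ and $D=|w_1-w_2|$. For $\eta>0$, define
$$V=(|\underline z|-T)^++(|z_1-z_2|-2T)^+,\qquad \Phi=(D-\eta)^++\operatorname{dist}(\bar w,[\bar c,1+4\eta]).$$
The ***collusive region*** is $\mathcal C=\{V\le1,\ \Phi=0\}$. Note that $|z_i|\le3T+V$.

**Lemma 2.** *There are $\eta\in(0,e/10]$ and $\kappa>0$ such that the following holds for all sufficiently small $\alpha$, uniformly in $\delta$. For some $W=W(\alpha,\delta)$, every path of length $W$ that starts in $\mathcal C$ and has at most $\kappa/\beta$ mutations returns to $\mathcal C$. Throughout the path, $w_i\ge\bar c-2\eta$, $c_i\ge\bar c-3\eta$ and $v_i\le1+7\eta$.*

*Proof.* Let $\gamma=\min\{\tau,e/2\}$ and $n_0=\lceil T/\gamma\rceil+3$. We choose first $\eta$ small, with $10\eta\le\min\{e,\tau\}$ and $4\eta n_0\le\gamma$. We then choose a large multiple $n$ of $n_0\ell$, and finally $\kappa$ and $\alpha$ small. We argue up to the first time that $\Phi>\eta$. Until then, $D\le2\eta$ and $w_i\in[\bar c-2\eta,1+6\eta]$.

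*Step 1: the gaps recover.* Let $V_1$ and $V_2$ be the two terms of $V$. Consider a greedy period.

- At $(L,L)$, we have $\underline z\ge0$, and $\underline z$ falls by an amount in $[\gamma,T]$. The difference $z_2-z_1$ changes by at most $2\eta$.
- At $(H,H)$, the new $\underline z$ lies in $[\underline z+\tau,\tau]$, and $|z_2-z_1|$ does not increase.
- At a mismatch with $z_1\le0\le z_2$, the new $\underline z$ lies in $[\min\{\underline z+P,0\},P]$. By (5), $z_2-z_1$ falls by at least $\gamma$, and it stays at least $-P$.

So $V_1'\le(V_1-\gamma)^+$ in every greedy period, and $V_2'\le(V_2-\gamma)^+$ at every mismatch.

If $V_1<\gamma$, then $V_1$ vanishes after one period, and someone plays $H$ in the next $n_0-1$ periods. That period is either a mismatch or has $V_2=0$. In all cases, after $n_0$ greedy periods $V$ is at most
$$(V-\gamma)^++2\eta n_0\le\max\{V-\gamma/2,1\}.$$
In between, it rises by at most $1$.

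Now consider any period. By (3) and (4), the bound $\alpha z_i\ge-T$ is preserved. So $w_i$ changes by at most $2T\beta$. Moreover, $z_i$ changes by at most $2T$, apart from a possible shrinking of a positive $z_i$ by the factor $1-\alpha$. Such shrinking does not increase $|\underline z|+|z_1-z_2|$, which is within $3T$ of $V$. Hence $V$ rises by at most $C$ per period.

*Step 2: the levels recover.* Divide time into blocks of $n$ periods. A block is *regular* if it has no mutation and starts with $V\le1$. In a regular block, $|z_i|\le B$ throughout, and $w_i$ moves by at most $2T\beta n$. We establish three facts about such a block.

(a) *If $D\ge\eta/2$ at the start, then $D$ falls by at least $\beta$.* Say $w_1>w_2$. Let $e_i=w_i-c^*\ge e/2$ at the start, and let $L_i$ count plays of $L$ in the block. Summing (5) gives
$$e_1(L_1-L_2)\le e_1L_1-e_2L_2\le4B+C\alpha n^2 .$$
By (2), $w_1-w_2$ changes by at most
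$$\beta\big[(T-P)(L_1-L_2)-nD+C\alpha n^2\big]\le\beta[C-n\eta/2]\le-\beta .$$

(b) *If $\bar w\le\bar c+\eta$ at the start, then $\bar w$ rises by at least $\beta$.* Here $w_i$ and $c_i$ stay within $4\eta$ of $\bar c$. For small $\eta$ and $\alpha$, any $\ell$ consecutive profiles in the block are those of a $\bar c$-path starting with $|z_i|\le B$. Otherwise, one of the finitely many other profile sequences would occur along a sequence $\eta,\alpha\to0$. Along a subsequence the initial gaps converge, and by (5) the limit is a $\bar c$-path with those profiles, a contradiction.

By Lemma 1 and (3), $c_1+c_2$ therefore rises by at least $\beta(2-8\eta\ell)\ge\beta$ every $\ell$ periods. Since $|w_i-c_i|\le\beta B$, the sum $w_1+w_2$ rises by at least $\beta(n/\ell-4B)\ge2\beta$.

(c) *If $\bar w\ge1+3\eta$ at the start, then $\bar w$ falls by at least $\beta$.* Here $c_i\ge1+\eta$ throughout, so each play of $H$ lowers $c_1+c_2$ by at least $\beta\eta$. Such plays are at most $C$ periods apart, and we conclude as in (b).

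Together, these facts show that a regular block takes $\Phi$ to at most $(\Phi-\beta)^+$.

*Step 3: counting.* Suppose the path has $r\le\kappa/\beta$ mutations. By Step 1, $V\le2+Cnr$ throughout, and at most $Cnr$ blocks are not regular. Each block changes $\Phi$ by at most $Cn\beta$. Hence $\Phi\le Cn^2\beta(r+1)$.

For small $\kappa$ and $\alpha$, it follows that $\Phi$ never exceeds $\eta$ and that $|w_i-c_i|=\beta|z_i|\le\eta$. This gives the stated bounds. For large $W$, the path contains $\lceil\eta/\beta\rceil$ consecutive regular blocks, at the end of which it is in $\mathcal C$. ∎

### A.4 The Nash Region

For $\zeta\in(0,P/4]$, let $U_\zeta\subset\mathcal N$ be the set of states whose Q-values are within $\zeta$ of those of $s^{NE}$. Let $\kappa_0=P/(5T)$.

**Lemma 3.** *In any Prisoner's Dilemma under downward updating:*

*(i) For small $\varepsilon$, from every state of $\mathcal N$, the set $U_\zeta$ is reached within $\lceil\varepsilon^{-3/2}\rceil$ periods with probability at least $1/2$.*

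*(ii) If $\alpha\le\kappa_0$, then from every state of $U_\zeta$, the probability of leaving $\mathcal N$ before returning to $U_\zeta$ is $O(\varepsilon^{\kappa_0/(4\alpha)})$.*

*Proof.* While the state is in $\mathcal N$, mutations are plays of $H$. We may generate them from independent draws of probability $\varepsilon/2$. Put $x=Q^H-P/(1-\delta)$ and $y=Q^L-P/(1-\delta)\ge0$, so that $s^{NE}$ is $(x,y)=(-P,0)$. In $\mathcal N$,
$$y'=(1-\beta)y+\alpha(T-P)\mathbf 1\{o=H\}.$$
The value $x$ changes only at the player's own mutations, where
$$x'=(1-\alpha)x+\alpha\big(-P+\delta y+\mathbf 1\{o=H\}\big).$$

Choose $W_0$ with $(1-\beta)^{W_0}T/(1-\delta)\le\zeta/2$. A mutation at $t\ge W_0$ is *clean* if there is no other mutation in $[t-W_0,t]$. All other mutations are *unclean*. At a clean mutation, both players have $y\le\zeta/2$, and $x$ moves toward a point of $[-P,-P+\zeta/2]$. So clean mutations preserve $\mathcal N$. Moreover, for some $n_1$ independent of $\varepsilon$, any stretch of time with no unclean mutation and at least $n_1$ mutations by each player contains a visit to $U_\zeta$.

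Let $M=\lceil\varepsilon^{-3/2}\rceil$. With probability tending to one, the first $M$ periods form such a stretch. This proves (i).

For (ii), let $r=\lfloor\kappa_0/\alpha\rfloor$. Suppose the first $M$ periods contain more than $r$ unclean mutations. Then they contain a set of $j\in[r+1,2r+2]$ mutations, each within $W_0$ periods of time $0$ or of another member of the set. There are $O(M^{j/2})$ such configurations, each of probability at most $\varepsilon^j$. So this event has probability $O(\varepsilon^{(r+1)/4})$.

Otherwise, any $W_0$ consecutive periods contain at most $r+1$ mutations, so $y\le\zeta+\alpha T(r+1)\le P$. Since $x\ge-2$, an unclean mutation raises $x$ by at most $3\alpha$. Thus $x\le-3P/4+3\kappa_0<0$, and the state stays in $\mathcal N$.

Finally, split the $M$ periods into $r+2$ nearly equal stretches. Except with probability smaller than any power of $\varepsilon$, each stretch has $n_1$ mutations by each player. Some stretch other than the first has no unclean mutation, and it contains the return to $U_\zeta$. ∎

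### A.5 Transitions between the Regions

Call a state ***settled*** if $z_1,z_2\ge-T$. By (3) and (4), a player who plays greedily preserves her own inequality.

**Lemma 4 (Descent).** *There is $C_0$, depending only on the payoffs, such that the following holds for every $\theta>0$ and all sufficiently small $\alpha$, uniformly in $\delta$. From every settled state with $\min_ic_i\le c^*+\theta$, some path of bounded length with at most $C_0\theta/\beta$ mutations reaches $\mathcal N$. If $c^*>1$, this holds from every settled state.*

*Proof.* Play greedily, breaking ties toward $L$, except when $z_1,z_2<0$. In that event, label the players so that $c_1\ge c_2$, and note that $c_2>w_2\ge P$. Apply the first rule that fits.

(a) If $c_2>c^*+\theta$, play $(H,H)$.

(b) If $c_2>c^*-\theta$ or $c_2<P+\theta$, player 1 mutates to $L$ and player 2 plays $H$.

(c) Otherwise, start an *intervention*: for $\ell_1$ periods, player 2 plays $L$ and player 1 plays greedily. The integer $\ell_1$ is chosen below.

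Action $H$ is only ever played greedily. Outside (a) it meets $L$, which lowers that player's $c$ by $\beta c\ge\beta P$. Hence (a) can occur only if $c^*>1$, and then it lowers both $c_i$ by at least $\beta(c^*-1)$. So the $c_i$ never rise, and $H$ is played a bounded number of times.

Rule (b) keeps the state settled and lowers $\min_ic_i$ by at least $\beta P$. It is therefore used at most $3\theta/(\beta P)+2$ times.

Consider an intervention starting at a settled state. By (1), $v_i$ moves by at most $\beta T$ per period. For small $\alpha$, throughout the intervention,
$$v_1\ge P+\theta/2,\qquad v_2\le c^*-\theta/2,\qquad v_1-v_2\ge-2\beta T\ell_1 .$$
Player 1's gap stays in $[-T,P]$, and she plays $H$ at least once in every $n_2=\lceil2P/\theta\rceil+2$ periods. Each time she does, $z_2-z_1$ rises by at least $c^*-v_2-\alpha T\ge\theta/4$. The other periods lower $z_2-z_1$ by at most $2\beta T\ell_1^2\le1$ in total.

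Thus $z_2>0$ once player 1 has played $H$ more than $4(2T+1)/\theta$ times. This takes at most $n_3$ periods, where $n_3$ does not depend on $\ell_1$. For $\ell_1\ge n_3$, an intervention therefore costs at most $n_3$ mutations and ends at a settled state.

Each intervention lowers $c_1+c_2\le2T$ by at least $\beta P\lfloor\ell_1/n_2\rfloor$. All interventions together cost at most $2Tn_3/(\beta P\lfloor\ell_1/n_2\rfloor)$ mutations. Choose $\ell_1$ so that this is at most $\theta/\beta$.

The numbers of interventions and of plays of $H$ are bounded. So within a bounded time there is a greedy run of $(L,L)$ long enough to bring all Q-values below $P/(1-\delta)+\alpha$. Then play $(H,L),(L,H)$ repeatedly, $\lceil2/P\rceil+1$ times. All Q-values stay below $P/(1-\delta)+C\alpha$. For small $\alpha$, each play of $H$ thus takes $x=Q^H-P/(1-\delta)$ to at most $(1-\alpha)x-\alpha P/2$. Both values of $x$ end negative, at a cost of at most $C\le\theta/\beta$ further mutations. ∎

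**Lemma 5 (Ascent).** *Assume case (i), and let $\theta>0$ be small. There is $\delta_0<1$ such that, for every $\delta\ge\delta_0$ and every $\alpha$, some $\zeta>0$ has the following property. From every state of $U_\zeta$, some path of bounded length with at most $5\theta/\beta$ mutations reaches $\mathcal C$.*

*Proof.* We build a symmetric path from $s^{NE}$ and then perturb its starting point.

*Step 1: the symmetric path.* Play $(H,H)$ for $\lceil\theta/\beta\rceil$ periods. By (3), $\alpha z$ stays in $[\tau,P]$, so $w'=w+\beta(T-w)$. Put $\theta_1=(T-P)(1-\exp(-\theta))/2$. For small $\theta$ and $\delta$ near one, this phase ends with
$$P+\theta_1\le w-(1-\delta)P\le c\le1 .$$

Then play greedily, breaking ties toward $H$. The two possible steps are
$$(H,H):\ z'=(1-\alpha)z+\tau,\quad c'=(1-\beta)c+\beta;$$
$$(L,L):\ z'=(1-\beta)z+P-c,\quad c'=c.$$
Stop after the first $(H,H)$ that leaves $c\ge(1+\bar c)/2$. At that point $z\in[-T,\tau]$, so for small $\beta$ the state is interior to $\mathcal C$.

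There are at most $C/\beta$ steps of $(H,H)$. The first run of $(L,L)$ lasts at most $P/(\alpha\theta_1)+1$ periods, and each later run at most $\tau/\theta_1+1$. So the greedy phase lasts at most $A/\beta$ periods, where $A$ depends only on the payoffs and $\theta$.

*Step 2: ties are rare.* Consider the sequence of profiles between two successive dates with $z=0$. It contains an $(L,L)$, because an $(H,H)$ at $z=0$ gives $z=\tau$. For a given sequence, the final $z$ is therefore a strictly decreasing affine function of the initial $c$. The sequence thus determines that $c$. Since $c$ strictly increases from one tie to the next, no sequence occurs twice.

For any integer $j$, the number of ties is consequently at most $1+2^{j+1}+A/(j\beta)$. This is at most $\theta/\beta$ if $j$ is large and $\delta$ is near one.

*Step 3: perturbation.* For a given profile, (1) is nonexpansive in the supremum norm. Play the same profiles from any state of $U_\zeta$. For small $\zeta$, the path ends in $\mathcal C$, and it needs mutations only in the first phase and at the dates of ties. There are at most $2\lceil\theta/\beta\rceil+2\theta/\beta\le5\theta/\beta$ of them. ∎

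### A.6 Proof of Theorem 1

**Lemma 6.** *(i) The unsettled states have long-run share $O(\varepsilon)$.*

*(ii) Let $\mathcal A$ and $\mathcal B$ be disjoint. Suppose that from every state of $\mathcal A$, the probability of visiting $\mathcal B$ before returning to $\mathcal A$ is $O(\varepsilon^r)$. Suppose also that from every state of $\mathcal B$, the set $\mathcal A$ is reached within $\varepsilon^{-2}$ periods with probability at least a constant times $\varepsilon^k$. Then $\mu_\varepsilon(\mathcal B)=O(\varepsilon^{r-k-2})$.*

*Proof.* (i) By (3) and (4), $(z_i^--T)^+$ rises by at most $T$ when player $i$ mutates. Otherwise it falls by at least $\min\{\tau,P\}$ or becomes zero. So each mutation accounts for a bounded number of unsettled periods.

(ii) From any state, the expected time spent in $\mathcal B$ before reaching $\mathcal A$ is $O(\varepsilon^{-k-2})$. In $n$ periods, at most $n$ excursions from $\mathcal A$ begin. Each visits $\mathcal B$ with conditional probability $O(\varepsilon^r)$. ∎

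*Part (ii) of the theorem.* Let $\mathcal A=U_{P/4}$, and let $\mathcal B$ be the set of settled states outside $\mathcal N$. Apply Lemma 4 with $\theta=\kappa_0(1-\delta)/(8C_0)$. Together with Lemma 3, this verifies the hypotheses of Lemma 6(ii) with $r=\kappa_0/(4\alpha)$ and $k=\kappa_0/(8\alpha)$. For small $\alpha$ we get $\mu_\varepsilon(\mathcal B)=O(\varepsilon)$. Lemma 6(i) completes the proof.

*Part (i) of the theorem.* Fix a small $\theta<e/2$ with $(C_0+5)\theta\le\kappa/2$, and take $\delta_0$ from Lemma 5. Let $\mathcal A=\mathcal C$, and let $\mathcal B$ be the set of settled states with $\min_ic_i\le c^*+\theta$.

Lemma 2 gives the first hypothesis of Lemma 6(ii) with $r=\kappa/\beta$. Lemmas 4, 3(i) and 5, applied in turn, give the second with $k=\kappa/(2\beta)$. Hence, for all $\alpha$ below a bound that depends only on the payoffs,
$$\mu_\varepsilon\big(\{\min_ic_i\le c^*+\theta\}\big)=O(\varepsilon).$$
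This set contains $\mathcal N$, because $c^*\ge P$.

It remains to bound profits. Let $f_i$ be the expected frequency with which player $i$ plays $H$ in the first $n$ periods. Write $o(1)$ for terms that vanish as $n\to\infty$ and then $\varepsilon\to0$, uniformly in the initial state. In all but an expected fraction $o(1)$ of periods, there is no mutation, the state is settled, and $c_1,c_2>c^*+\theta$.

Sum (2) for player $i$'s rival. Since $w$ is bounded,
$$P+(T-P)f_i\ge c^*+\theta-\alpha T-o(1).$$
For $\alpha T\le\theta/2$, this gives $f_i\ge(h+\theta/2)/(T-P)-o(1)$.

Next sum the equation for $c$ in (3). When $H$ is greedy, $v=c$ and $z^+=0$. So the periods in which $i$ plays $H$ contribute at least $f_i(c^*+\theta)-o(1)$ to her average profit. Every other period pays at least $P$. Her average profit is therefore at least
$$P+f_i(h+\theta)-o(1)\ \ge\ P+\frac{h^2}{T-P}+\frac{\theta^2}{2(T-P)}-o(1).$$
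Undoing the normalization gives the stated bound. ∎

### A.7 Proofs of Theorem 2 and Corollary 2

*Theorem 2.* Define $c$, $w$, $z$ and $\mathcal C$ from the actions $L$ and $H$, so that the initial state is in $\mathcal C$. Let $\bar q=\bar u+\delta(1+7\eta)/(1-\delta)$.

We claim that there is $W'$, independent of $\varepsilon$, with the following property. On any path whose mutations are more than $W'$ periods apart, the bounds of Lemma 2 hold forever, and $Q_i^k\le\bar q+C\alpha$ for all $k\notin\{L,H\}$. We argue by induction on time.

While these bounds hold, for small $\alpha$,
$$(1-\delta)Q_i^k\le c^*+7\eta+C\alpha<\bar c-2\eta\le w_i .$$
So only $L$ and $H$ can be greedy, and greedy periods obey (2)–(4). A mutation at a state with $V\le2$ changes each $Q_i^L$ and $Q_i^H$ by at most $C\alpha$. It therefore changes $V$ by at most $C$ and $\Phi$ by at most $C\beta$. The proof of Lemma 2 applies with $r\le1$ between successive returns to $\mathcal C$, and maintains its bounds.

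Now consider the excess $(Q_i^k-\bar q)^+$. An update against $L$ or $H$ has target at most $\bar q$, so it multiplies the excess by at most $1-\alpha$. The excess can rise only when the rival mutates, by at most $C\alpha$, and only if $k\in N(L)\cup N(H)$.

Such a $k$ is updated in every regular block, because each player uses both $L$ and $H$ there. Indeed, a player using only $H$ would see her gap rise by at least $\tau$ per period. If player 1 used only $L$, then by Step 1 of Lemma 2, after at most $C$ periods $z_1-z_2$ would fall by at least $\gamma/2$ every $n_0$ periods. For large $n$, both cases contradict $|z_i|\le B$. So for large $W'$ the excess at least halves between mutations, and it stays below a constant times $\alpha$. This proves the claim.

On such paths $c_i\ge\bar c-3\eta>P\ge u(1,1)$, so convergence has not occurred. The probability that two explorations fall within $W'$ periods of each other during the first $t$ periods is $O(t\varepsilon^2)$. The expected number of periods until convergence is therefore at least of order $\varepsilon^{-2}$. ∎

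*Corollary 2.* (i) Take $L=1$ and $H=2$. Then $S=\bar u=0$ and $T=2P$, and the last condition of Theorem 2 reads $\delta\le\pi_1/\pi_2$.

(ii) Take $\underline u=0$, $0<P<\min\{1/2,1-\delta\}$ and $T=1+P/2$. Choose positive increasing diagonal payoffs with $u(L,L)=P$, $u(k,k)<1/2$ for $k<H$, $u(H,H)=1$ and $u(K,K)<T$. For $k<k'$, set $u(k,k')=T$ if $k=L$, and $u(k,k')=\max\{1/2,u(k,k)\}$ otherwise. Assumption 1 holds, $2P\le T<1+P$, and $\bar u\le1/2$. Finally, $(1-\delta)/2+\delta\le1-P/2=T-P$. ∎
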